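# Worst-Case Likelihood Ratios and Dimension Selection in Likelihood-based Dimension Folding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimension folding reduces a $p_1\times\cdots\times p_M$ predictor mode by mode. Its likelihood-based version, due to Wang, Zhang & Li (2022), chooses the reduced dimensions by BIC. We study how much surplus dimensions can raise the likelihood when the classes are normal and the nuisance covariance is unrestricted. In our asymptotic results the candidate dimensions are fixed, $s=\sum_m p_m\to\infty$ and $n/s\to\infty$. Suppose that only $p_1$ grows and the signal is fixed and nondegenerate. For true dimensions $\mathbf d$ and larger dimensions $\mathbf u$ that enlarge a short mode, the worst-case likelihood ratio statistic is $(2u_1-d_1)p_1+o_P(p_1)$. A spiked covariance attains this value, although the number of added parameters may be bounded. For arbitrary shapes, we prove a lower bound and a finite-sample upper bound. For fixed $M$, the smallest penalty that is consistent over all models with a fixed information gap has order $r^2s$ at dimensions $(r,\ldots,r)$, whereas the parameter count has order $rs$.

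**Key Words:** Dimension folding, Information criterion, Likelihood ratio, Minimal penalty, Tensor.

## 1 Introduction

Matrix and tensor predictors often have modes of very different lengths. In the gene expression study analyzed by Wang et al. (2022), for instance, each patient contributes 76 genes at 7 times. Dimension folding (Li, Kim & Altman 2010) replaces such an array by a small one, using one linear reduction for each mode. Wang et al. (2022) combined this idea with the normal likelihood of Cook & Forzani (2009). Their method, FLAD, imposes no separability on the covariance matrices. They select the reduced dimensions by BIC and support this choice by simulation.

Much is known about information criteria in related high-dimensional problems. Examples include sliced inverse regression (Zhu, Miao & Peng 2006) and principal components (Bai, Choi & Fujikoshi 2018). In reduced rank regression with white errors, Bunea, She & Wegkamp (2011) showed that a penalty linear in the rank prevents overfitting for every design matrix. The theory of singular models suggests penalties smaller than that of BIC (Drton & Plummer 2017, Drton, McCormack & Windisch 2026). For tensors of isotropic Gaussian noise, the best rank-one fit is now understood through spin glass theory (Dartois & McKenna 2024, Bates & Sohn 2025, Chen & Mourrat 2026), and its squared norm has the order of the parameter count. These results suggest that an extra dimension should be charged in proportion to the parameters it adds.

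In this article, we show that this rule fails for FLAD, and we measure the failure. A surplus dimension in one mode allows the parameters of *another* mode to be refitted. Parameters that contributed one unit each to the likelihood ratio statistic can then contribute two. We prove that two is the exact limit, over all nuisance covariances, when one mode grows and the signal is fixed and nondegenerate. For general shapes and fixed candidate dimensions, we find the aspect ratio at which BIC loses uniform consistency, and the order of the smallest penalty that keeps it. We know of no earlier worst-case results of this kind for dimension folding.

### 1.1 Notation and organization

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. Let $M\ge2$, $p_1\ge\cdots\ge p_M$, $p=\prod_m p_m$ and $s=\sum_m p_m$. For vectors $\mathbf d,\mathbf u$ of positive integers, put $d=\prod_m d_m$ and $u=\prod_m u_m$. Inequalities between vectors are coordinatewise, and $\mathbf e_j$ is the $j$-th unit vector. A *candidate of size* $\mathbf u$ is a subspace $\bigotimes_{m=M}^1\mathcal S_m$ with $\mathcal S_m\subseteq\mathbb R^{p_m}$ and $\dim\mathcal S_m=u_m$.

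Section 2 describes the model and two covariance structures. Section 3 bounds the likelihood ratio, and Section 4 draws the consequences for dimension selection. Section 5 is a brief discussion. All proofs are in the Supplementary Materials that follow it.

## 2 Models

### 2.1 FLAD model

We observe $n_k=\pi_kn$ independent tensors from each class $k=1,\ldots,K$, where $K\ge2$ and
$$\operatorname{vec}(X)\mid(Y=k)\sim N(\mu_k,\Sigma_k),\qquad\Sigma_k\succ0 .$$
The dimension folding subspace $\mathcal T$ is the smallest candidate such that $Y$ is independent of $X$ given the projection of $\operatorname{vec}(X)$ onto it. Its size is $\mathbf d$. For a subspace $\mathcal S$ with basis $\Gamma$, the FLAD objective is
$$\widehat F(\mathcal S)=\tfrac12\log|\Gamma^T\widetilde\Sigma_X\Gamma|-\tfrac12\sum_k\pi_k\log|\Gamma^T\widetilde\Sigma_k\Gamma|,$$
where $\widetilde\Sigma_X$ and $\widetilde\Sigma_k$ are the overall and within-class sample covariances. Let $F$ be its population version.

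Up to a constant, the profile log-likelihood is $n\widehat F$. Define
$$\ell(\mathbf u)=2n\sup_{\mathcal S\text{ of size }\mathbf u}\{\widehat F(\mathcal S)-\widehat F(\mathcal T)\},\qquad \Lambda(\mathbf u)=\ell(\mathbf u)-\ell(\mathbf d).$$
Thus $\Lambda(\mathbf u)$ is the likelihood ratio statistic for $\mathbf d$ against $\mathbf u\ge\mathbf d$.

Given the reduced predictor, the remaining coordinates have a normal regression on it that does not depend on the class (Wang et al. 2022, Proposition 5). After standardizing the residual, every FLAD model takes the form
$$\operatorname{vec}(X)=\mu+L^T\binom{z}{\varepsilon},\qquad z\mid(Y=k)\sim N(\alpha_k,\Omega_k),\qquad\varepsilon\sim N(0,I_{p-d}).\tag{1}$$
Here $\varepsilon$ is independent of $(z,Y)$, $\sum_k\pi_k\alpha_k=0$, and $L$ is invertible with $L\mathcal T=\mathcal Z:=\mathbb R^d\oplus0$. Put $\Omega_X=\sum_k\pi_k(\Omega_k+\alpha_k\alpha_k^T)$, $D_k=\Omega_k^{-1}-\Omega_X^{-1}$ and
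$$J=\sum_k\pi_kD_k=\sum_k\pi_k\left(D_k\Omega_kD_k+\Omega_X^{-1}\alpha_k\alpha_k^T\Omega_X^{-1}\right).\tag{2}$$

In all asymptotic statements, $M$, $K$, the positive proportions $\pi_k$, and the sizes $\mathbf d,\mathbf u$ are fixed, while
$$s\to\infty,\qquad\eta:=\sqrt{s/n}\to0.\tag{3}$$

**Definition 1.** A sequence of FLAD models is *regular* if (1) holds with fixed $(\alpha_k,\Omega_k)$ and $J\succ0$. The matrix $L$ may depend on $n$ in any way.

The condition $J\succ0$ says that no proper linear reduction of $z$ is sufficient.

### 2.2 Two covariance structures

Fix $(\alpha_k,\Omega_k)$ with $J\succ0$. Start from a tensor whose *core*, the entries with $i_m\le d_m$ for all $m$, equals $z$. Let its other entries be independent $N(0,1)$ variables, independent of $(z,Y)$. Take $\tau$ with $\tau s/n\to\infty$.

**Example 1 (spike).** Multiply the core by $\sqrt\tau$.

**Example 2 (noisy block).** Choose modes $l\ne j$ with $d_j<p_j$. Multiply by $\sqrt\tau$ the entries with $i_l>d_l$, $i_j=d_j+1$, and $i_m\le d_m$ for all other $m$.

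Both examples are regular and have the envelope covariance structure of Wang et al. (2022). If the $\Omega_k$ are diagonal, the entries of $X$ are independent within each class.

### 2.3 A toy example

Let $K=2$, and let $X$ be a $p_1\times2$ matrix with independent entries. Let $X_{11}\sim N(0,\tau\sigma_k^2)$ in class $k$, with $\sigma_1^2\ne\sigma_2^2$, and let the other entries be standard normal. This is Example 1 with $\mathbf d=(1,1)$.

Passing to $\mathbf u=(1,2)$ adds two parameters, so BIC charges $2\log n$. We will show that $\Lambda(\mathbf u)/p_1\to1$ in probability. The spike need not be large: one may take $n\asymp p_1\log^2p_1$ and $\tau=\log^3p_1$.

The reason is that a row direction captures $X_{11}$ almost perfectly as soon as it puts a little weight on the first row. With one column available, its free coordinates fit noise linearly and gain about $p_1$. With two columns, they can follow an extreme eigenvector of the sample covariance difference in the second column and gain about $2p_1$.

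## 3 Likelihood ratios for surplus dimensions

We begin with a bound that has no condition on the covariances or on the strength of the signal. Define
$$v(\mathbf u)=\log(M+1)\Big\{\sum_mu_mp_m+Ku(u+1)\Big\}.$$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. In every FLAD model, if $\mathbf u\ge\mathbf d$ and $\min_kn_k\ge C_0v(\mathbf u)$, then*
$$\Pr\{0\le\Lambda(\mathbf u)\le C_0v(\mathbf u)\}\ge1-2e^{-v(\mathbf u)}.$$

This bound counts all the basis parameters of the larger model, including those it shares with the smaller one. The next result shows that the shared parameters do matter, and gives the exact constant when one mode grows.

**Proposition 2.** *Assume (3), let $p_2,\ldots,p_M$ be fixed, and let $\mathbf u\ge\mathbf d$. Along every regular sequence,*
$$\ell(\mathbf d)=d_1p_1+o_P(p_1),\qquad\Lambda(\mathbf u)\le(2u_1-d_1)p_1+o_P(p_1).$$
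*If $u_j>d_j$ for some $j\ge2$, then in Example 1*
$$\Lambda(\mathbf u)=(2u_1-d_1)p_1+o_P(p_1).$$

The worst case does not depend on the number of classes, on the signal, or on how many surplus dimensions the short modes receive. Refitting also occurs when several modes grow.

**Proposition 3.** *Assume (3). In Example 2, for any shape of the tensor,*
$$\Lambda(\mathbf d+\mathbf e_j)\ge d_lp_l-o_P(s).$$

## 4 Dimension selection

Fix $D$ with $2\le D\le p_M$, and suppose $\mathbf d\in\mathcal D=\{1,\ldots,D\}^M$. An information criterion maximizes $\ell(\mathbf u)-\operatorname{pen}(\mathbf u)$ over $\mathcal D$. The penalty is nonrandom. It may depend on the sample sizes and the $p_m$, but not on the unknown model. The BIC of Wang et al. (2022), with log-likelihood $n\widehat F$ and constants omitted, uses
$$\operatorname{pen}(\mathbf u)=g(\mathbf u)\log n,\qquad g(\mathbf u)=\sum_mu_m(p_m-u_m)+(K-1)u(u+3)/2 .$$

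To exclude dimensions that are too weak to detect, we use the following condition.

**Definition 2.** A sequence of FLAD models is *separated* if there is $\gamma>0$ such that $F(\mathcal S)\le F(\mathcal T)-\gamma$ for every candidate of size $\mathbf u\in\mathcal D$ with $\mathbf u\not\ge\mathbf d$. A criterion is *uniformly consistent* if it selects $\mathbf d$ with probability tending to one along every separated sequence.

Examples 1 and 2 are separated, as verified in Section S5.

**Proposition 4.** *Assume (3).*

1. *If $p_M\log n/p_1\to\infty$ and $s\log n/n\to0$, then BIC is uniformly consistent.*
2. *If $p_M\log n/p_1\to0$ and $d_M<D$, then in Example 2 with $l=1$ and $j=M$, BIC selects $\mathbf d$ with probability tending to zero.*

The boundary is therefore an aspect ratio of order $\log n$. Our last result removes the restriction on shape and shows how small a uniformly consistent penalty can be.

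**Proposition 5.** *Assume (3).*

1. *The penalty $\operatorname{pen}^*(\mathbf u)=2C_0\,v(\mathbf u)\sum_mu_m$ is uniformly consistent.*
2. *Every uniformly consistent penalty satisfies, for $2\le r\le D$,*
$$\operatorname{pen}(r,\ldots,r)-\operatorname{pen}(1,\ldots,1)\ge(M-1)r(r-1)p_1-o(s)\ge\tfrac12r(r-1)s-o(s).$$

Since $\operatorname{pen}^*(r,\ldots,r)\sim2C_0M\log(M+1)\,r^2s$, the order $r^2s$ is optimal up to factors depending only on $M$. By comparison, $g(r,\ldots,r)\sim rs$.

## 5 Discussion

In FLAD, the cost of a surplus dimension is not determined by the parameters it adds. Under a spiked covariance, enlarging a mode of bounded length can raise the likelihood ratio statistic by the full parameter count of the long mode. There is no conflict with theory for a fixed model, because both the dimension and the variance ratio diverge in our examples.

Our results concern global maximizers of the FLAD likelihood. We have not studied the envelope likelihood FELAD or the output of particular algorithms. The constant $C_0$ is not optimized, and the exact worst-case constant remains open when several modes grow.

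## Supplementary Materials

### S1 Preliminaries and proof of Proposition 1

We work with the data $(z,\varepsilon)$ of (1). A candidate $\mathcal S$ then becomes $T=L\mathcal S$, and $\mathcal T$ becomes $\mathcal Z$. Let $Q$ be the projection onto the $\varepsilon$ coordinates.

Let $P_k$ be the law of class $k$, and let $P_X$ be the normal law with the overall mean and covariance. The formula for the Kullback–Leibler divergence between normal laws gives
$$F(T)=\sum_k\pi_k\,\mathrm{KL}(P_k|_T\,\|\,P_X|_T).\tag{4}$$
Hence $F$ increases with $T$. So does $\widehat F$, on subspaces where the sample covariances are nonsingular.

Let $\mathcal H_0\subset\mathcal H\subset\mathbb R^n$ be the spans of the regressors $(1,z)$, taken pooled and class by class. Let $O$ be an orthonormal basis of $\mathcal H\ominus\mathcal H_0$ depending only on the $z_i$. It has $(K-1)(d+1)$ columns. Let $\boldsymbol\varepsilon$ have rows $\varepsilon_i^T$, and put $A=\boldsymbol\varepsilon^TO$. Let $R_k$ be the residual cross-product matrix of $\varepsilon$ on $(1,z)$ in class $k$.

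Then $A$ is standard Gaussian and $R_k$ is standard Wishart with $n_k-d-1$ degrees of freedom. These matrices are independent of each other and of the $z_i$. For $G$ with orthonormal columns, put $S_k=G^TR_kG/n_k$ and $\bar S=\sum_k\pi_kS_k$. Taking Schur complements,
$$2n\{\widehat F(\mathcal Z\oplus\operatorname{span}G)-\widehat F(\mathcal Z)\}=n\log|\bar S+G^TAA^TG/n|-\sum_kn_k\log|S_k|.\tag{5}$$

We use two standard facts.

- A class of sets defined by one polynomial inequality, of degree at most $b$ in $\nu$ real parameters, has VC dimension at most $C\nu\log(b+1)$ (Warren 1968, Goldberg & Jerrum 1995).
- A class of VC dimension $V\ge1$ has $\delta$-packing number at most $(C/\delta)^V$, for $0<\delta\le1$, in the symmetric difference metric of any probability measure (Haussler 1995).

Say that a set has *complexity at most $v$* if it lies in the image of a polynomial map of degree $b$ in $\nu$ variables, with $\nu\log(b+1)\le v$. Covering bounds for such sets are also studied by Zhang & Kileel (2023).

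**Lemma 1.** *Let $\mathcal C$ have complexity at most $v$, where $v\ge1$. The unit vectors $y/\|y\|$, $0\ne y\in\mathcal C$, have $\delta$-nets of size at most $(C/\delta)^{Cv}$. Suppose that $\mathrm E e^{\langle\zeta,y\rangle}\le e^{C\|y\|^2}$ for all $y$ with $\|y\|\le c\sqrt q$, where $q\ge v$. Then, with probability at least $1-e^{-v}$,*
$$|\langle\zeta,y\rangle|\le C'\sqrt v\,\|y\|\quad\text{for all }y\in\mathcal C .$$

*Proof.* The half-spaces $\{x:\langle x,y\rangle>0\}$ have VC dimension $O(v)$. The Gaussian measure of the symmetric difference of two of them is their angle divided by $\pi$. This gives the nets.

Chain along nets of radius $2^{-i}$. There are at most $e^{Cvi}$ links at level $i$. By the Chernoff bound, all their increments are at most $C2^{-i}(\sqrt{vi}+vi/\sqrt q)$, except with probability $e^{-2vi}$. Sum over $i\ge1$. ∎

The lemma applies to standard Gaussian arrays. It also applies to $\{(R_k-\mathrm ER_k)/\sqrt{n_k}\}_k$, with $q=\min_kn_k$.

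*Proof of Proposition 1.* Let $\Gamma$ be a Kronecker basis of a candidate of size $\mathbf u$, and let $G$ be an orthonormal basis of $QT$. Matrices with columns in $QT$ have the form $QL\Gamma\Theta$. Symmetric matrices supported on $QT$ have the form $QL\Gamma\Theta\Gamma^TL^TQ^T$. These are polynomials of degree at most $2M+1$ in the mode bases and $\Theta$, whatever $L$ is.

By duality for the Frobenius norm and Lemma 1, with probability at least $1-2e^{-v(\mathbf u)}$,
$$\|G^TA\|^2+\sum_kn_k\|S_k-I\|^2\le Cv(\mathbf u)\tag{6}$$
for all candidates. Here the bias of the $S_k$ contributes $O\{Ku(d+1)^2/\min_kn_k\}=O\{v(\mathbf u)\}$.

For large $C_0$, (6) implies $\|S_k-I\|\le1/2$. Use $\log|S|\le\operatorname{tr}(S-I)$ in the first term of (5), and then $x-\log(1+x)\le x^2$ for $|x|\le1/2$. This shows that (5) is at most the left side of (6). Since $T\subseteq\mathcal Z\oplus QT$, monotonicity gives $0\le\ell(\mathbf d)\le\ell(\mathbf u)\le Cv(\mathbf u)$. ∎

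### S2 An expansion that is uniform in the covariance

From now on assume (3), and call a deterministic set *tame* if it has complexity $O(s)$. Sets built from boundedly many candidate bases by linear maps, boundedly many products and differences, and coefficient matrices of bounded size are tame. A bounded tame set has $\delta$-nets of logarithmic size $O_\delta(s)$.

Choose orthonormal vectors $o_1,\ldots,o_{K-1}\in\mathbb R^K$ orthogonal to $(\sqrt{\pi_k})_k$, and put
$$B_a=\sum_ko_{ak}\frac{R_k-\mathrm ER_k}{\sqrt{2(n_k-d-1)}}.$$
The $B_a$ are uncorrelated, and $\operatorname{var}\langle B_a,S\rangle=\|S\|^2$ for symmetric $S$.

Consider a regular sequence, and let tildes denote sample versions. Let $H$ be the $n\times d$ matrix whose row for observation $i$ in class $k$ is the transpose of
$$\widetilde\Omega_X^{-1}(z_i-\bar z)-\widetilde\Omega_k^{-1}(z_i-\bar z_k).$$
Its columns lie in $\mathcal H\ominus\mathcal H_0$, and $H^TH=n\widetilde J$ with $\widetilde J\to J$ in probability. We may thus take $H(n\widetilde J)^{-1/2}$ as the first $d$ columns of $O$. Let $A_1$ be the corresponding columns of $A$.

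**Lemma 2.** *Along a regular sequence, with probability tending to one, every candidate of size $\mathbf u\ge\mathbf d$ with $\widehat F(T)\ge\widehat F(\mathcal Z)$ has the form*
$$T=\operatorname{span}\begin{pmatrix}I_d&0\\E&G\end{pmatrix},\qquad G^TG=I_{u-d},\quad G^TE=0,\quad\|E\|\le C\eta.\tag{7}$$
*For any fixed $C$, uniformly over candidates of the form (7), with $\bar E=\sqrt n\,E\widetilde J^{1/2}$,*
$$2n\{\widehat F(T)-\widehat F(\mathcal Z)\}=2\langle A_1,\bar E\rangle-\|\bar E\|^2+\|G^TA\|^2+\sum_a\|G^TB_aG\|^2+o_P(s).\tag{8}$$

*Proof.* By Lemma 1, with probability tending to one, the class means and covariances on every space $\mathcal Z+T$ are estimated within $C\eta$. We work on this event and on (6).

If $F(T)=F(\mathcal Z)$, then by (4) each $\log(dP_k/dP_X)$ depends only on the projection onto $T$. Thus $T$ contains the columns of $D_k$ and the vectors $\Omega_k^{-1}\alpha_k$. By (2), these span $\mathcal Z$. Moreover, $F$ is invariant under rotations of $\varepsilon$, so it can be studied on a Grassmannian of fixed dimension. By compactness, $\widehat F(T)\ge\widehat F(\mathcal Z)$ forces $T$ to contain $\mathcal Z$ up to an angle $o(1)$. Taking $G$ to span $T\cap\mathcal Z^\perp$ gives the form (7) with $\|E\|=o(1)$.

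Put $\rho=\eta+\|E\|$. Let $\widetilde\Sigma$ be any of the $K+1$ sample covariances, with population value $\Omega\oplus I$. Its compression to the basis (7) at $E=0$ is $\Omega\oplus I+O(\eta)$. Restoring $E$ changes this compression by $O(\rho^2)$, and changes its log determinant by
$$\operatorname{tr}\{\widetilde\Omega^{-1}(2\widetilde\Sigma_{z\varepsilon}E+E^TE)\}+O(\rho^3).$$
Combining the $K+1$ terms gives
$$2n\{\widehat F(T)-\widehat F(\mathcal Z\oplus\operatorname{span}G)\}=2\langle A_1,\bar E\rangle-\|\bar E\|^2+O(n\rho^3).$$
By (6), a second-order expansion of (5) equals
$$\|G^TA\|^2+\tfrac12\sum_kn_k\|S_k-\bar S\|^2+O(n\eta^3)=\|G^TA\|^2+\sum_a\|G^TB_aG\|^2+o(s).$$
Hence $\widehat F(T)-\widehat F(\mathcal Z)\le C\eta\|E\|-c\|E\|^2+C\eta^2$. If the left side is nonnegative, then $\|E\|=O(\eta)$. Finally, $n\eta^3=o(s)$, which gives (8). ∎

### S3 Three lemmas on Gaussian widths

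Write $w(\mathcal K)=\mathrm E\sup_{y\in\mathcal K}\langle\zeta,y\rangle$, where $\zeta$ is standard Gaussian. For uniformly bounded $\mathcal K$, Gaussian concentration shows that the supremum is $w(\mathcal K)+O_P(1)$.

**Lemma 3.** *Let $\Phi$ be any bilinear map from $\mathbb R^N\times\mathbb R^k$ to a Euclidean space. The vectors of norm at most one in its image have width at most $\sqrt N+C_k\log(N+1)$.*

*Proof.* We may assume that the target has dimension $q\le Nk$. Let $P_\theta$ project onto $\Phi(\mathbb R^N,\theta)$. Choose columns of $\Phi(\cdot,\theta)$ that form a basis at a point of maximal rank. They form a basis on a dense open set of $\theta$, and by continuity it suffices to consider that set.

There, $x^TP_\theta x$ is a ratio of polynomials in $\theta$ of degree at most $2N$, with positive denominator. The sets $\{(x,t):x^TP_\theta x>t\}$ therefore have VC dimension $O\{k\log(N+1)\}$.

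Let $t$ be uniform on $[0,1]$, and let $x$ be uniform on the vectors $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i<j$. By polarization, the symmetric difference of two such sets has measure at least $cq^{-3}\|P_\theta-P_{\theta'}\|$. Hence the projections have a $q^{-1}$-net of logarithmic size $O_k\{\log^2(N+1)\}$. Each $\|P_\theta\zeta\|$ is 1-Lipschitz in $\zeta$ and has mean at most $\sqrt N$. Gaussian concentration over the net finishes the proof. ∎

**Lemma 4.** *Let $\mathcal K$ be a bounded tame set of tuples $(W,S_1,\ldots,S_{K-1})$ with symmetric $S_a$. Then*
$$\sup_{\mathcal K}\Big\{\langle A,W\rangle+\sum_a\langle B_a,S_a\rangle\Big\}=w(\mathcal K)+o_P(\sqrt s).$$

*Proof.* We use Lindeberg's method with a smoothed maximum; see Chatterjee (2006). Take a $\delta$-net of $\mathcal K$. By Lemma 1 for $\mathcal K-\mathcal K$, passing to the net changes the supremum by $O(\delta\sqrt s)$ with probability tending to one. This holds both for the $B_a$ and for their Gaussian analogues.

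On the net, replace the maximum by $f(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$, with $\beta=b\sqrt s$. The error is $O_\delta(\sqrt s/b)$. Let $\chi$ be bounded with three bounded derivatives, and put $h=\chi[\{f-w(\mathcal K)\}/\sqrt s]$. Its third derivative in a direction $\xi$ is at most $C_b\sqrt s\sum_i\omega_i|\xi_i|^3$ in absolute value, where $\omega_i\propto e^{\beta x_i}$ are probability weights.

The Wishart part of the process is a sum of at most $n$ independent centered vectors $\xi$. Their coordinates have subexponential norm $O(n^{-1/2})$. Replace these vectors one at a time by Gaussian vectors with the same covariance. The first two Taylor terms agree in expectation.

Let $\omega^0$ be the weights with the current summand removed, so that $\omega^0$ is independent of $\xi$. At every intermediate point, Jensen's inequality gives
$$\sum_i\omega_i|\xi_i|^3\le\Big(\sum_i\omega_i^0|\xi_i|^3e^{\beta|\xi_i|}\Big)\Big(\sum_i\omega_i^0e^{\beta|\xi_i|}\Big).$$
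The right side has mean $O(n^{-3/2})$, because $\beta/\sqrt n\to0$. The total change in $\mathrm Eh$ is thus $O(\eta)\to0$. Apply concentration to the Gaussian supremum, and then let $b\to\infty$ and $\delta\to0$. ∎

The next lemma is the source of the constant two. The Sudakov–Fernique inequality does not apply directly, because the overlap $G^TG'$ of two frames need not be symmetric. We remove the asymmetry by a small random perturbation, an idea from the theory of vector spin glasses (Panchenko 2018). Bates & Sohn (2025) similarly combine interpolation with a positivity principle.

We need Talagrand's positivity principle in the form of Panchenko (2007, Theorem 1). For each $\delta>0$ there is a random field $\psi$ on the unit sphere of any Euclidean space, with $\mathrm E\psi(x)=0$ and $\mathrm Ee^{\psi(x)}\le C_\delta$, that has the following property. For every probability measure $\nu$, two independent draws $x,x'$ from the measure proportional to $e^\psi d\nu$ satisfy $\Pr\{\langle x,x'\rangle\le-\delta\}\le\delta$. The probability includes the randomness of $\psi$, and $C_\delta$ does not depend on the dimension.

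**Lemma 5.** *Fix symmetric $h\times h$ matrices $C_1,\ldots,C_{K-1}$. Let $\mathcal N$ be a finite set of pairs $(W,G)$ with $G^TG=I_h$ and $\log|\mathcal N|=O(s)$. Then, with $(W,G)$ ranging over $\mathcal N$,*
$$w\{(W,(GC_aG^T)_a)\}\le w\{(W,(\sqrt2\,GC_a)_a)\}+o(\sqrt s).$$

*Proof.* We first show that a real matrix $R$ is symmetric if $x^TR^{\otimes i}x\ge0$ for all $i\ge1$ and all real $x$. For a complex vector $y$, splitting $y^{\otimes i}$ into real and imaginary parts gives $\operatorname{Re}\{(y^*Ry)^i\}\ge0$ for every $i$. This forces $y^*Ry$ to be real. Hence $R$ is Hermitian.

Fix $\delta>0$. By compactness, the contractions $R$ with $\|R-R^T\|\ge\delta$ are covered by finitely many sets $\{x^TR^{\otimes i}x<-\gamma\}$, with $\|x\|=1$ and $\gamma>0$. For each of these, the unit vectors $G^{\otimes i}x$ have inner products $x^T(G^TG')^{\otimes i}x$.

Apply the positivity principle to each such embedding with a sufficiently small tolerance, and add the resulting independent fields. Conditioning on all fields but one preserves the guarantee for that one. We obtain a centered field $\psi(G)$ with $\mathrm Ee^{\psi}\le C_\delta$ such that, after tilting any measure by $e^\psi$, two independent draws satisfy
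$$\mathrm E\|R-R^T\|\le C\delta,\qquad R=G^TG'.\tag{9}$$

Let $X^0$ and $X^1$ be independent Gaussian processes whose expected maxima are the left and right widths. Direct expansion gives
$$\Delta:=\mathrm E(X^1_{W,G}-X^1_{W',G'})^2-\mathrm E(X^0_{W,G}-X^0_{W',G'})^2=2\sum_a\operatorname{tr}\{C_a(I-R)C_a(I-R)^T\}.$$
If $R$ is symmetric, then $I-R\succeq0$ and $\Delta\ge0$. In general, therefore, $\Delta\ge-C\|R-R^T\|$.

Let $f(x)=\beta^{-1}\log\sum_{\mathcal N}e^{\beta x+\psi}$, with $\beta=b\sqrt s$ and $\psi$ independent of both processes. Gaussian integration by parts, as in Chatterjee (2005), gives
$$\frac d{dt}\mathrm Ef(\sqrt{1-t}\,X^0+\sqrt t\,X^1)=\frac\beta4\,\mathrm E\sum_{i,i'}\omega_i\omega_{i'}\Delta_{ii'}\ge-C\beta\delta .$$
Here $\omega$ denotes the tilted weights, and we used (9) conditionally on $X^0,X^1$.

Since $\psi$ is centered, $\mathrm E\max X^0\le\mathrm Ef(X^0)$. By Jensen's inequality, $\mathrm Ef(X^1)\le\mathrm E\max X^1+\beta^{-1}\log(C_\delta|\mathcal N|)$. Divide by $\sqrt s$, and let $s\to\infty$, $\delta\to0$ and $b\to\infty$, in that order. ∎

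We also record a consequence of Lemma 4. Let $B$ be a prescribed $q\times q$ principal submatrix of $B_1$, with $q\asymp s$, and let $h$ be fixed. The top $h$ eigenvalues of its Gaussian analogue are $\sqrt{2q}\{1+o_P(1)\}$. Apply Lemma 4 to $\operatorname{tr}(V^TBV)$, and then use the Cauchy–Schwarz inequality. This gives a random $V$ with
$$V^TV=I_h,\qquad\|V^TBV\|^2\ge2hq-o_P(s).\tag{10}$$

### S4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Here $s\sim p_1$. Let $U$ be the mode-1 basis of a candidate. Any matrix with a bounded number of columns, all in $QT$, has the form
$$QL(I_{p/p_1}\otimes U)\Theta,\tag{11}$$
where $\Theta$ has bounded size. This expression is bilinear in $(U,\Theta)$.

*Step 1: the true dimensions.* For $\mathbf u=\mathbf d$, the matrix $G$ is absent from (8). We have $2\langle A_1,\bar E\rangle-\|\bar E\|^2\le\langle A_1,\bar E\rangle^2/\|\bar E\|^2$ for $\bar E\ne0$. Lemma 3 and (11) then give $\ell(\mathbf d)\le d_1p_1+o_P(s)$.

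For the reverse inequality, let $\Gamma_{-1}\otimes\Gamma_1$ be a Kronecker basis of $\mathcal T$. Write $L(\Gamma_{-1}\otimes\Gamma_1)=\binom N0$, with $N$ invertible. The linear map $\Delta\mapsto L(\Gamma_{-1}\otimes\Delta)N^{-1}$ is injective. Its top $d\times d$ block vanishes on a subspace of dimension at least $d_1p_1-d^2$.

For $\Delta$ in this subspace, the candidates with mode-1 basis $\Gamma_1+\Delta$ produce a linear space of matrices $\bar E$, which depends only on the $z_i$. Choose $\bar E$ to be the projection of $A_1$ onto it. Then $\|\bar E\|^2$ is chi-squared with $d_1p_1-O(1)$ degrees of freedom. So (8) applies and gives $\ell(\mathbf d)\ge d_1p_1-o_P(s)$.

*Step 2: the upper bound.* Since $G^T\bar E=0$, the Cauchy–Schwarz inequality shows that the main term of (8) is at most the square of
$$\sup\Big\{\langle A,W\rangle+\sum_a\langle B_a,GC_aG^T\rangle\Big\}.\tag{12}$$
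The supremum is over symmetric $C_a$ and over $(W,G)$ of the form (11), subject to
$$G^TG=I_{u-d},\qquad\|W\|^2+\sum_a\|C_a\|^2\le1.$$
Indeed, it suffices to use $W=(c\bar E,0)+G\Theta_0$, with a scalar $c$ and a matrix $\Theta_0$. The index set is bounded and tame. By Lemma 4, (12) equals its Gaussian width up to $o_P(\sqrt s)$.

Approximate $(C_a)_a$ within $\delta$ by a point of no larger norm from a fixed finite set. For each such point, replace the admissible pairs $(W,G)$ by a $\delta$-net. By the covering bound of Lemma 1 and chaining, these steps cost $O(\delta\sqrt s)$ in width. By Gaussian concentration, maximizing over the finite set costs $O_\delta(1)$.

Now apply Lemma 5. The tuples $(W,(\sqrt2GC_a)_a)$ have the form (11) and norm at most $\sqrt2$. By Lemma 3, their width is at most $\sqrt{2u_1p_1}+o(\sqrt s)$. Letting $\delta\to0$ gives $\ell(\mathbf u)\le2u_1p_1+o_P(s)$.

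*Step 3: attainment.* In Example 1, take $\mathcal S_m=\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_{u_m})$ for $m\ge2$. At least one of the selected mode-1 fibers does not meet the core. Apply (10), with $h=u_1$, to the entries $i_1>d_1$ of this fiber. Write $V=(V',V'')$, where $V'$ has $d_1$ columns. Choose $\delta\to0$ with $\delta^2\tau\eta^2\to\infty$, and set
$$U=\begin{pmatrix}\delta I_{d_1}&0\\V'&V''\end{pmatrix}.$$

This candidate has the form (7). Each fiber meeting the core contributes the block $V'/(\delta\sqrt\tau)$ to $E$ and the block $V''$ to $G$. Thus $\|\bar E\|=o_P(\sqrt s)$, and the first two terms of (8) are $o_P(s)$.

The chosen fiber contributes to $G$ a frame within $O(\delta)$ of $\binom0V$. By (10) and Lemma 1, $\|G^TB_1G\|^2\ge2u_1p_1-o_P(s)$. Hence $\ell(\mathbf u)\ge2u_1p_1-o_P(s)$. Combining the three steps proves the proposition. ∎

*Proof of Proposition 3.* The order of the $p_m$ plays no role here, so relabel the modes to have $l=1$ and $j=2$. Along subsequences with $p_1=o(s)$, the claim follows from $\Lambda\ge0$. We may therefore assume $p_1\asymp s$. Call an index $i_m$ *outer* if $i_m>d_m$ for $m\ne2$, or if $i_2>d_2+1$ for $m=2$.

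*Step 1: the true dimensions.* Consider a candidate of size $\mathbf d$ satisfying (7). The map $L$ fixes the core and shrinks no coordinate. So the mode bases can be written as $\binom I{\Delta_m}$, with $\|\Delta_m\|\le\|E\|=O(\eta)$. We split $2\langle A_1,\bar E\rangle-\|\bar E\|^2$ according to the rows of $E$.

- There are boundedly many rows with no outer index. They contribute at most $O_P(1)$.
- The rows whose only outer index is $i_m$ are bilinear in the outer rows of $\Delta_m$ and an array of bounded size. By Lemma 3, they contribute at most $d_mp_m+o_P(s)$.
- The rows with two or more outer indices are not multiplied by $\sqrt\tau$, so their total norm in $E$ is $O(\eta^2)$. By Lemma 1, they contribute at most $O_P(\sqrt{sn}\,\eta^2)=o_P(s)$.

Therefore $\ell(\mathbf d)\le\sum_md_mp_m+o_P(s)$.

*Step 2: one surplus dimension.* Apply (10), with $h=d_1$, to one mode-1 fiber of the noisy block. Choose $\delta=o(\eta)$ with $\delta\sqrt\tau\to\infty$. Use the mode bases
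$$U_1=\begin{pmatrix}I\\\delta V\end{pmatrix},\qquad U_2=\begin{pmatrix}I&0\\0&1\\\Delta_2&0\end{pmatrix},\qquad U_m=\begin{pmatrix}I\\\Delta_m\end{pmatrix}\quad(m\ge3).$$
The first $d_2$ columns of $U_2$ generate $\binom IE$. The last column generates $G$. It is supported on the slice $i_2=d_2+1$, where $E$ vanishes, so $G^TE=0$.

Let $E^0$ be the part of $E$ that is linear in $(\Delta_m)_{m\ge2}$ and does not involve $\delta$. It ranges over a linear space of dimension $\sum_{m\ge2}d_mp_m-O(1)$. Choose the $\Delta_m$ so that $\sqrt nE^0\widetilde J^{1/2}$ is the projection of $A_1$ onto the corresponding space. Then $\|\Delta_m\|\le C\eta$ with probability tending to one, and $\|E-E^0\|=O_P(\delta+\eta^2)=o_P(\eta)$. By Lemma 1,
$$2\langle A_1,\bar E\rangle-\|\bar E\|^2=\sum_{m\ge2}d_mp_m+o_P(s).$$

Before normalization, the columns generating $G$ equal $\delta\sqrt\tau(I\otimes V)$ on the noisy block, plus a matrix of bounded norm. Hence we may take $G=I\otimes V+o_P(1)$. By (10) and Lemma 1, $\|G^TB_1G\|^2\ge2d_1p_1-o_P(s)$. Now (8) gives
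$$\ell(\mathbf d+\mathbf e_2)\ge2d_1p_1+\sum_{m\ge2}d_mp_m-o_P(s).$$
Subtracting the bound of Step 1 completes the proof. ∎

### S5 Proofs of Propositions 4 and 5

*The examples are separated.* If $u_m<d_m$, some nonzero vector in $\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_{d_m})$ is orthogonal to $\mathcal S_m$. In both examples, $L$ rescales coordinates and is scalar on the core. Hence some unit vector in $\mathcal Z$ is orthogonal to $T$. The compactness argument in Lemma 2 gives $F(T)\le F(\mathcal Z)-\gamma$ for a fixed $\gamma>0$.

*Underfitting.* In any FLAD model, apply Lemma 1 after standardizing each class. It shows that the sample mean of $\{x^T\operatorname{vec}(X)-c\}^2$ in each class is within a factor $1+O_P(\eta)$ of its expectation. This holds uniformly over real $c$ and over vectors $x$ in candidates with sizes in $\mathcal D$.

Minimize over $c$, within each class and after summing over classes. All $K+1$ compressed covariances then have relative error $O_P(\eta)$, so $\sup|\widehat F-F|=O_P(\eta)$. Along a separated sequence, a penalty of size $o(n)$ therefore excludes every $\mathbf u\not\ge\mathbf d$ with probability tending to one.

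*Proof of Proposition 4.* Increasing $u_j$ by one changes the first term of $g$ by $p_j-2u_j-1$. It increases the second term by a bounded amount that is at least $u_j+2$. Thus, within $\mathcal D$,
$$p_j/D\le g(\mathbf u+\mathbf e_j)-g(\mathbf u)\le p_j+O(1).$$

In part 1 the penalty is $o(n)$, which excludes underfitting. Its increments are of larger order than $s$, so Proposition 1 excludes overfitting.

In part 2 the increment from $\mathbf d$ to $\mathbf d+\mathbf e_M$ is $o(p_1)$. By Proposition 3, $\Lambda(\mathbf d+\mathbf e_M)\ge d_1p_1-o_P(p_1)$. So BIC prefers $\mathbf d+\mathbf e_M$ to $\mathbf d$ with probability tending to one. ∎

*Proof of Proposition 5.* We have $\operatorname{pen}^*=O(s)=o(n)$, which excludes underfitting. If $\mathbf u\ge\mathbf d$ and $\mathbf u\ne\mathbf d$, then $\operatorname{pen}^*(\mathbf u)-\operatorname{pen}^*(\mathbf d)\ge2C_0v(\mathbf u)$. Proposition 1 now proves part 1.

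For part 2, consistency in Example 2 and Proposition 3 require
$$\operatorname{pen}(\mathbf d+\mathbf e_j)-\operatorname{pen}(\mathbf d)\ge\max_{l\ne j}d_lp_l-o(s)$$
whenever $\mathbf d$ and $\mathbf d+\mathbf e_j$ are in $\mathcal D$. Move from $(1,\ldots,1)$ to $(r,1,\ldots,1)$, and then raise the other coordinates to $r$ one unit at a time. The first stage contributes at least $-o(s)$. The second has $(M-1)(r-1)$ steps, each contributing at least $rp_1-o(s)$. Finally, $(M-1)p_1\ge s/2$. ∎
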